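# Exact Distributed Tracking of Time-Varying Linear Systems and the Tree-Length of the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an acyclic graph, the message-passing solver of Cai, Zhang and Fu absorbs a change in any equation as fast as information can travel: a node is exact again after a number of iterations equal to its distance from the change. We ask which loopy graphs allow the same behaviour, with messages of bounded length and a bounded additional lag. We consider generalised diagonally dominant systems on known graphs of bounded degree, and algorithms with smooth real-valued updates. Suppose the right-hand side varies freely and at most $s$ rows of the matrix differ from a known nominal value, where $s\ge2$ is fixed. Then the answer is exactly the graphs of bounded tree-length. On these graphs the lag can be made zero if only the right-hand side varies, and $O(\log n)$ if all $n$ rows vary. The logarithm is necessary in the worst case. On rings of $n=h^2$ nodes with $h$ even, the best lag is of order $\sqrt n$.

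## I. Introduction

In sensor networks, power grids and multi-agent systems, a sparse linear system is often stored one equation per node, and each node needs only its own unknown. The equations change as loads and measurements change. A distributed solver should then be judged by how soon each node is correct again.

Cai, Zhang and Fu [1] gave a distributed solver for generalised diagonally dominant systems. On an acyclic graph it is exact after a number of iterations equal to the diameter, which is the least possible. They proposed time-varying systems as a topic for further study. Their recursion already has a strong property in that setting. If it runs continuously on a tree, a change at node $j$ is fully accounted for at node $i$ after $d(i,j)$ iterations, where $d$ is the graph distance. No restart is needed, and each message contains two numbers.

This paper asks on which graphs *some* algorithm can do this, if a constant number of extra iterations is allowed. The deciding parameter is the tree-length, which measures how far the graph metric is from that of a tree. For graphs of bounded degree we prove the following.

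- If the tree-length is bounded, exact tracking is possible with bounded communication, computation and storage per node. The lag is zero when only $b$ varies, $O(s)$ when at most $s\ge1$ rows of $A$ differ from a nominal matrix, and $O(\log n)$ when all rows vary.
- If the tree-length is large enough, then for almost every nominal matrix no smooth algorithm with a given message length and lag can handle $s=2$. Unlimited computation and storage do not help.
- When all rows vary, smooth algorithms with bounded messages need logarithmic lag on some graphs of tree-length at most 3.

The solver in [1] descends from Gaussian belief propagation [2], [3], and a closely related asymmetric version is due to Fanaskov [4]. On loopy graphs, these papers and [5] give asymptotic convergence for fixed data. Exact elimination along a junction tree embedded in a network is also known [6]. In such an embedding one tree edge may cost several hops, and our constructions must stop this overhead from accumulating with distance. We are not aware of an earlier characterisation of the graphs that permit bounded lag.

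Our lower bounds use the smooth communication model and the derivative-rank method of Abelson [7] and of Luo and Tsitsiklis [8]. They treat large tree-width and long loops as separate obstructions, much as Diestel and Müller [9] do for connected tree-width. Other borrowed tools are credited where they are used.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Let $\mathcal G$ be a connected graph with $n$ nodes and maximum degree at most $\Delta$. All system matrices are *supported on* $\mathcal G$, meaning that $a_{ij}=0$ for distinct non-adjacent $i,j$. A matrix is *generalised diagonally dominant* (GDD) if some positive vector $\gamma$ satisfies $|a_{ii}|\gamma_i>\sum_{j\ne i}|a_{ij}|\gamma_j$ for all $i$.

The designer knows $\mathcal G$ and a GDD *nominal matrix* $A^\circ$, and may precompute constants from them. We write $g_{ij}$ for the entries of $(A^\circ)^{-1}$. Arithmetic is exact.

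At iteration $t=0,1,\dots$, node $i$ reads its current row $(a_i(t),b_i(t))$ and the messages sent to it at iteration $t-1$. It then produces an estimate $\hat x_i(t)$ and sends at most $\beta$ real numbers to each neighbour. We call $\beta$ the *bandwidth*. A row read by $j$ after iteration $t-d(i,j)$ cannot influence $\hat x_i(t)$.

**Definition 1.** An algorithm *tracks $s$ rows with lag $\sigma$* if the following holds for every node $i$ and every $t$ beyond a fixed start-up time. Let $A$ be GDD and differ from $A^\circ$ in at most $s$ rows, and let $b$ be arbitrary. If each node $j$ has read $(a_j,b_j)$ throughout the *window*
$$[\,t-d(i,j)-\sigma,\ t-d(i,j)\,],\tag{1}$$
then $\hat x_i(t)=(A^{-1}b)_i$.

Thus $s=0$ means that only the right-hand side varies, and $s=n$ allows every row to vary.

We call a family of algorithms *light* if its bandwidth, work per node per iteration and storage per node are bounded independently of $n$. For bounded degree, these are the constraints C1–C3 of [1].

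The *nominal run* has $A(t)\equiv A^\circ$ and $b(t)\equiv0$. An algorithm is *smooth* if each message and estimate is a $C^\infty$ function of everything its node has read and received, near the values taken in the nominal run. These functions may depend on the node and on $t$. Some regularity is needed, since otherwise one real number could encode a whole vector.

**Remark 1.** Let node $i$ in the solver of [1] transmit the ratios $a_{ij}/a_{i\to j}$ and $b_{i\to j}/a_{i\to j}$, so that each node uses only its own row (compare [4]). On a tree this is Algorithm 1 below with one node per cluster. It is smooth and light, and it tracks all rows with $\beta=2$ and $\sigma=0$.

We will often use the following fact. Choose a set of directed *arcs* along the edges of $\mathcal G$. Let a strictly diagonally dominant matrix have a positive diagonal, a negative $(i,j)$ entry for each arc $j\to i$, and zeros elsewhere. By the walk-sum expansion, its inverse is nonnegative, and
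$$\text{entry }(i,j)\text{ of the inverse is positive}\iff j\text{ reaches }i\text{ along arcs}.\tag{2}$$
Taking all possible arcs shows that no $g_{ij}$ vanishes identically as a rational function of $A^\circ$. So for almost every $A^\circ$, all $g_{ij}$ are nonzero.

### B. Tree-Length and the Layering Tree

A *tree-decomposition* assigns a set of nodes, called a bag, to each vertex of a tree. Every edge of $\mathcal G$ must lie in a bag, and the bags containing any given node must form a nonempty subtree. The *tree-width* is the least possible maximum bag size, minus one. The *tree-length* [10] is the least possible maximum distance between two nodes of a bag. A class of connected graphs has bounded tree-length exactly when its members are uniformly quasi-isometric to trees [11].

Fix a root node, and call the distance from it the *depth*. Give every other node a *parent*, which is a neighbour of smaller depth. Two nodes of equal depth belong to the same *cluster* if they are joined by a path that never goes to a smaller depth.

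Contracting the clusters gives a rooted tree $\Gamma$, the *layering tree* [10], [11]. The parents of the nodes of a cluster $K$ all lie in its parent cluster $K^-$. Let $[v]$ be the cluster of $v$, and let $w$ be the largest distance in $\mathcal G$ between two nodes of one cluster.

**Lemma 1** (see [10]). If $\mathcal G$ has tree-length at most $\ell$, then $w\le3\ell$. Moreover,
$$d_\Gamma([i],[j])\le d(i,j)\le d_\Gamma([i],[j])+w.\tag{3}$$

*Proof.* Let $u,v$ share a cluster at depth $r$. Take shortest paths from the root to $u$ and to $v$, and a $u$–$v$ path at depth at least $r$. These three paths intersect pairwise, so one bag meets them all, by the Helly property of subtrees.

The nodes where this bag meets the first two paths have depth at least $r-\ell$. They are therefore within $\ell$ of $u$ and $v$ respectively, and $d(u,v)\le3\ell$.

The first inequality in (3) is immediate. For the second, follow parents from $i$ and $j$ to their lowest common ancestor cluster, and cross it. ∎

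In particular, the cluster sizes and the degrees of $\Gamma$ are bounded in terms of $\Delta$ and $\ell$.

## III. Distributed Solver for Time-Varying Linear Systems

The matrix $A$ couples only equal or adjacent clusters. Our solvers are three ways of scheduling the following block form of the recursion in [1].

> **Algorithm 1 (Elimination on the layering tree).** For adjacent clusters $K,L$, let $C$ range over the neighbours of $K$ other than $L$. The message $\mathsf m_{K\to L}=(U_{K\to L},u_{K\to L},\delta_{K\to L})$ is given by
> $$\tilde A=A_{KK}-\sum_CA_{KC}U_{C\to K},\qquad U_{K\to L}=\tilde A^{-1}A_{KL},$$
> $$u_{K\to L}=\tilde A^{-1}\Big(b_K-\sum_CA_{KC}u_{C\to K}\Big),\qquad \delta_{K\to L}=\det\tilde A\,\prod_C\delta_{C\to K}.$$
> The outputs $u_K,\delta_K$ are given by the same formulas, with $C$ ranging over all neighbours of $K$.

Deleting the edge $KL$ of $\Gamma$ splits the nodes into a $K$-side and an $L$-side. Principal submatrices of a GDD matrix are GDD, hence nonsingular. By induction from the leaves, $\tilde A$ is the Schur complement onto $K$ of the principal submatrix on the $K$-side, and $\delta_{K\to L}$ is the determinant of that submatrix. The equations on the $K$-side imply
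$$x_K=u_{K\to L}-U_{K\to L}x_L.\tag{4}$$
Likewise $u_K=(A^{-1}b)_K$ and $\delta_K=\det A$.

Our three main results follow. Section IV proves the first, and Section V proves the other two.

**Theorem 1.** Let $\mathcal G$ have tree-length at most $\ell$. For every GDD nominal matrix there are smooth light algorithms that track

(a) zero rows with lag $0$;

(b) $s$ rows with lag $(s+2)(3\ell+2)$;

(c) all rows with lag at most $6\ell(1+\log_2n)$.

Their bandwidth, work and storage depend only on $\Delta$ and $\ell$, and in (b) also on $s$.

**Theorem 2.** For all $\Delta,\beta,\sigma$ there is a number $\ell_0$ with the following property. If $\mathcal G$ has tree-length greater than $\ell_0$, then for almost every GDD nominal matrix, no smooth algorithm of bandwidth $\beta$ tracks two rows with lag $\sigma$.

**Corollary 1.** Fix $s\ge2$ and a class of connected graphs of bounded degree. Smooth algorithms can track $s$ rows with uniformly bounded bandwidth and lag, for every graph in the class and every GDD nominal matrix, if and only if the class has bounded tree-length. In that case the algorithms can be chosen light.

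**Theorem 3.** For all $\beta,h\ge1$ there is a graph with at most $(5\beta+6)^h$ nodes, degree at most 4 and tree-length at most 3, together with a diagonally dominant nominal matrix, on which every smooth algorithm of bandwidth $\beta$ that tracks all rows has lag at least $h$.

## IV. Tracking Analysis for Tree-Like Graphs

All registers start at their nominal values, and a node that meets a singular pivot or zero denominator outputs zeros. This does not happen near the nominal run, so the algorithms are smooth. Each node exchanges boundedly many numbers with nodes at bounded distance, along shortest paths, so they are also light.

### A. Only the Right-Hand Side Varies

We group distant sources into finitely many types, in the manner of Cannon's cone types [12].

*Proof of Theorem 1(a).* It suffices to produce
$$\hat x_v(t)=\sum_jg_{vj}\,b_j(t-d(v,j)).\tag{5}$$
Each $b_j$ is relayed individually to all nodes within distance $w+2$.

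Suppose $d(j,v)\ge w+2$. Let $Z$ be the cluster on the $\Gamma$-path from $[j]$ to $[v]$ at distance $d(j,v)-w-2$ from $[j]$. By (3), $2\le d_\Gamma(Z,[v])\le w+2$. The *type* of $j$ at $v$ consists of $Z$ and the integers $d(j,z)-d(j,v)$ for $z\in Z$. These have modulus at most $2w+2$, so the number of types at $v$ is bounded.

Let $Z'$ be the next cluster from $Z$ towards $[v]$. Consider a node $y$ in $Z$ or on the $Z'$-side. Every path from $j$ to $y$ meets $Z$, so
$$d(j,y)=\min_{z\in Z}\,\big(d(j,z)+d(z,y)\big).$$
The type therefore determines $d(j,y)-d(j,v)$. This applies to all nodes of $Z'$ and all nodes within distance 2 of $v$.

Call $v$ the *predecessor* of $v'$ for $j$ if $v$ is the lowest-numbered neighbour of $v'$ that is closer to $j$. The type of $j$ at $v$ determines whether this is the case. If it is, that type also determines the type of $j$ at $v'$, whose cluster is $Z'$.

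Put $g_{Zj}=(g_{zj})_{z\in Z}$. Since $j$ is not on the $Z'$-side, (4) gives $g_{Z'j}=-U_{Z'\to Z}\,g_{Zj}$. Continuing along $\Gamma$ shows that $g_{vj}$ is a linear function of $g_{Zj}$ that depends only on $Z$ and $v$.

For each type $\tau$, node $v$ keeps
$$\xi_{v,\tau}(t)=\sum_{j\text{ of type }\tau\text{ at }v}g_{Zj}\,b_j(t-d(v,j)).$$
Node $v'$ obtains $\xi_{v',\tau'}(t)$ by summing $-U_{Z'\to Z}\,\xi_{v,\tau}(t-1)$ over the pairs $(v,\tau)$ for which $v$ is the predecessor and $\tau$ leads to $\tau'$. It then adds the sources of type $\tau'$ at distance exactly $w+2$. Each source is counted once. Finally, (5) is a fixed linear combination of the $\xi_{v,\tau}(t)$ and the individually relayed values. ∎

### B. Boundedly Many Rows Vary

We expand in homogeneous parts, as in Strassen's elimination of divisions [13]. Each part obeys a linear recursion, which can be run without collecting its terms at one node.

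*Proof of Theorem 1(b).* Apply Algorithm 1 to $A(\varepsilon)=A^\circ+\varepsilon(A-A^\circ)$ with right-hand side $\varepsilon b$, and expand each message as $\sum_q\mathsf m^{(q)}\varepsilon^q$. The coefficients of order zero are known constants. For $q\ge1$, Taylor expansion gives
$$\mathsf m^{(q)}_{K\to L}=\sum_{C\ne L}J_{CKL}\,\mathsf m^{(q)}_{C\to K}+f^{(q)}_{K\to L}.\tag{6}$$
Here $J_{CKL}$ is a constant matrix. The term $f^{(q)}_{K\to L}$ is a polynomial in the rows of $K$ and the lower-order coefficients of the messages $\mathsf m_{C\to K}$ with $C\neq L$.

Say that a quantity held by $v$ at iteration $t$ has *staleness* at most $\lambda$ if it uses only rows that each $j$ read at or after iteration $t-d_\Gamma([j],[v])-\lambda$. Put $c=w+2$. Two rules follow from the definition.

1. Moving a quantity to any node of the same or an adjacent cluster takes at most $w+1$ hops, and adds at most $c$ to its staleness.
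2. Moving it in one hop from $K$ to $L$ adds nothing, provided that it uses only rows on the $K$-side.

We show by induction on $q$ that every node of $K$ can hold, with staleness at most $(q+1)c$, the rows of $K$ and all coefficients of order at most $q$ of the messages into $K$. Each such coefficient will use only rows on its sender's side. The case $q=0$ is rule 1.

Let $q\ge1$. Every node of $K$ can form each $f^{(q)}_{K\to L}$ with staleness at most $qc$.

*Messages towards the root.* Each $v\in K$ keeps a share
$$\mu_v(t)=\frac{f^{(q)}_{K\to K^-}}{|K|}+\sum_{v'\text{ with parent }v}J_{[v']KK^-}\,\mu_{v'}(t-1).$$
Every node of a child cluster has exactly one parent in $K$. So when the rows used are those of $(A,b)$, equation (6) gives $\sum_{v\in K}\mu_v=\mathsf m^{(q)}_{K\to K^-}$. By rule 2 the shares have staleness at most $qc$. By rule 1, every node of $K^-$ obtains their sum with staleness at most $(q+1)c$.

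*Messages away from the root.* Proceed down $\Gamma$. The parent of $v\in K$ holds every term on the right of (6) for $\mathsf m^{(q)}_{K^-\to K}$, with staleness at most $(q+1)c$. It evaluates (6) and passes the result to $v$, which adds nothing by rule 2. This completes the induction.

Take $q=s+1$. Node $i$ can then compute the series of $D(\varepsilon)=\det A(\varepsilon)$ and of $x_i(\varepsilon)$ to order $s+1$. Since $A-A^\circ$ has at most $s$ nonzero rows, $D$ is a polynomial of degree at most $s$, and
$$N_i(\varepsilon)=D(\varepsilon)x_i(\varepsilon)=\varepsilon\,(\operatorname{adj}A(\varepsilon)\,b)_i$$
is a polynomial of degree at most $s+1$. Node $i$ therefore knows both polynomials, and it outputs $N_i(1)/D(1)$.

This output has staleness at most $(s+2)c$. By (3), every row it uses was read inside the window (1), so it is exact. ∎

### C. All Rows Vary

*Proof of Theorem 1(c).* We use a heavy-path decomposition of $\Gamma$ [14]. Join each non-leaf cluster by a *heavy* edge to a child with the most descendants. Any path in $\Gamma$ has at most $2\log_2n$ non-heavy edges.

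On each maximal heavy path, choose a node of the lowest cluster. Let this node and its successive parents be the *leaders* of the clusters on the path. The leaders of adjacent clusters are one hop apart across a heavy edge, and at most $w+1$ hops apart otherwise.

At every iteration each node sends its row towards its leader. Each leader evaluates Algorithm 1 on the latest arrivals, sends the messages to the adjacent leaders, and distributes its output within its cluster. The row of $j$ that enters $\hat x_i(t)$ has age at most
$$w+d_\Gamma([i],[j])+2w\log_2n+w\le d(i,j)+6\ell(1+\log_2n).$$
It was therefore read inside the window. ∎

## V. Lower Bounds for Loopy Graphs

All algorithms in this section are smooth and have bandwidth $\beta$. Their work and storage are unrestricted.

### A. Small Separators

**Lemma 2.** Suppose that all $g_{ij}\ne0$ and that an algorithm tracks zero rows with lag $\sigma$. Let $X$ be a set of nodes with at most $\kappa$ edges leaving it. Let $j_1,\dots,j_\rho\in X$, $i_1,\dots,i_\rho\notin X$ and integers $\phi_r,\psi_r$ satisfy
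$$d(i_r,j_r)=\phi_r+\psi_r,\qquad d(i_r,j_{r'})<\phi_r+\psi_{r'}-\sigma\quad(r\ne r').\tag{7}$$
Then $\rho\le\beta\kappa(\sigma+1)$.

*Proof.* Differentiate at the nominal run. By Definition 1, $\partial\hat x_i(t)/\partial b_j(t')$ vanishes for $t'$ outside the window (1), and its sum over the window is $g_{ij}$.

Put $h=\sigma+1$. Add a large constant to every $\phi_r$ and subtract it from every $\psi_r$, so that all times below come after start-up. For $1\le\nu\le m$, let $b_{j_r}$ equal a variable $\theta_{r\nu}$ during the iterations in $(\nu h-h-\psi_r,\ \nu h-\psi_r]$. Keep all other data nominal, and consider the $\rho m$ outputs $\hat x_{i_r}(\phi_r+\nu h)$.

For output $(r,\nu)$, the window of $j_r$ is exactly its $\nu$th block. By (7), the window of every other $j_{r'}$ begins after the $\nu$th block of that source has ended. The Jacobian of the outputs in $\theta$ is therefore triangular, with diagonal entries $g_{i_rj_r}$, and has rank $\rho m$.

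These outputs depend on $\theta$ only through the messages that leave $X$ during $mh+O(1)$ iterations, where the constant does not depend on $m$. Hence $\rho m\le\beta\kappa(mh+O(1))$. Let $m\to\infty$. ∎

A set $S$ is a *minimal separator* if $\mathcal G-S$ has two components $C_1,C_2$, each containing a neighbour of every node of $S$.

**Lemma 3.** Suppose that all $g_{ij}\ne0$ and that an algorithm tracks zero rows with lag $\sigma$. Then any two nodes of a minimal separator of size at most $k$ are at distance at most
$$3+k(kR)^k,\qquad R=(2\sigma+6)(\sigma+1)\beta\Delta k.\tag{8}$$

*Proof.* Let $u,v\in S$ be at distance $D$. Choose a path $P$ in $C_1$ from a neighbour $p^u$ of $u$ to a neighbour $p^v$ of $v$. Choose a path $Q$ in $C_2$ from $q^u$ to $q^v$ in the same way. For $p\in P$ and $q\in Q$,
$$d(p,q)=\min_{\alpha\in S}\big(d(p,\alpha)+d(\alpha,q)\big).\tag{9}$$
Call $(p,q)$ an *$(\alpha,\alpha')$-tie* if $\alpha$ attains this minimum and $\alpha'$ comes within 2 of it. The *value* of the tie is $d(q,\alpha')-d(q,\alpha)$. Let $V_{\alpha\alpha'}$ be the set of these values.

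*Step 1: $|V_{\alpha\alpha'}|\le R$.* Take ties $(p_r,q_r)$ whose values $\lambda_r$ are distinct and congruent modulo $2\sigma+6$. Set
$$\phi_r=d(q_r,\alpha)+\lfloor\lambda_r/2\rfloor,\qquad\psi_r=d(p_r,\alpha)-\lfloor\lambda_r/2\rfloor.$$
Then $d(q_r,p_r)=\phi_r+\psi_r$, and $d(p_r,\alpha')-d(p_r,\alpha)\le2-\lambda_r$.

For $r\ne r'$, put $e=\lambda_r-\lambda_{r'}$. Using the terms $\alpha$ and $\alpha'$ in (9), we get
$$d(q_r,p_{r'})-\phi_r-\psi_{r'}\le\min(0,e+2)-\frac e2\le2-\frac{|e|}2<-\sigma.$$
By Lemma 2 with $X=C_1$ and $\kappa=\Delta k$, each residue class contains at most $\beta\Delta k(\sigma+1)$ values. This proves Step 1.

*Step 2: the function $F(q)=d(p^v,q)-d(p^u,q)$ takes at most $k(kR)^k$ values on $Q$.* Fix $q$, and choose a minimiser $\alpha(p)$ in (9) for each $p\in P$. If $p'$ follows $p$ on $P$, then $(p,q)$ is an $(\alpha(p),\alpha(p'))$-tie.

Erase loops from the sequence of minimisers. This leaves distinct nodes $\alpha_0=\alpha(p^u),\dots,\alpha_r=\alpha(p^v)$ with $r<k$, and
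$$F(q)\in d(p^v,\alpha_r)-d(p^u,\alpha_0)+V_{\alpha_0\alpha_1}+\dots+V_{\alpha_{r-1}\alpha_r}.$$
There are at most $\sum_{r<k}k^{r+1}R^r\le k(kR)^k$ such numbers.

Finally, $F(q^u)\ge D-4$ and $F(q^v)\le4-D$, while $F$ changes by at most 2 along each edge of $Q$. So $F$ takes at least $D-3$ values, which gives (8). ∎

### B. Large Tree-Width

Fix a node $o$ and a large time $T$. Consider runs in which each node $j$ reads its nominal row before iteration $T-d(j,o)$, and one fixed row from then on. The *offset* of node $v$ at iteration $t$ is $t-T+d(v,o)$.

A message from $u$ to $v$ raises the offset by $1+d(v,o)-d(u,o)$. This increase is never negative, and it is zero only for a step towards $o$. So everything at a negative offset is nominal. The estimate $\hat x_o(T+\sigma)$ depends only on offsets up to $\sigma$, and all of its windows contain the new rows.

**Lemma 4.** For all $\Delta,\beta,\sigma$ there is a number $k$ such that, if $\mathcal G$ has tree-width at least $k$, then for almost every $A^\circ$ no algorithm tracks two rows with lag $\sigma$.

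*Proof.* Choose $m>2\beta\Delta(\sigma+1)(\Delta+1)^{\sigma+1}$. Lemma 5 in the Appendix supplies $k$, a radius $r$ and a node set $M'$. It also supplies distinct nodes $v_p,u_q$ at distance $r$ from $o$, distinct nodes $y_{pq}\in M'$ for $1\le p,q\le m$, and a set of arcs, with two properties.

- **(G1)** Every node of $M'$ is at distance more than $r+\sigma$ from $o$, and at most $2m\Delta(\Delta+1)^{\sigma+1}$ edges leave $M'$.
- **(G2)** Node $v_p$ reaches $y_{p'q'}$ exactly when $p\le p'$. Node $y_{p'q'}$ reaches $u_q$ exactly when $q'\le q$. Every $u_q$ reaches $o$ and reaches no $y_{p'q'}$.

In the runs just described, set $b_{v_p}=\theta_p$. Add $\varepsilon_q$ to the diagonal entry at $u_q$, and add $\zeta_{pq}$ to the diagonal entry at $y_{pq}$. Form the $m^2\times m^2$ matrix
$$\Phi_{pq,\,p'q'}=\frac{\partial^3\hat x_o(T+\sigma)}{\partial\theta_p\,\partial\varepsilon_q\,\partial\zeta_{p'q'}}\bigg|_0 .$$
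Each entry is determined by runs in which only two rows of $A$ change, and in those runs the estimate is exact. Writing $v=v_p$, $u=u_q$ and $y=y_{p'q'}$, we obtain
$$\Phi_{pq,\,p'q'}=g_{ou}g_{uy}g_{yv}+g_{oy}g_{yu}g_{uv}.\tag{10}$$

Evaluate the right-hand side of (10) at a matrix as in (2). By (G2) the second term vanishes, and the first is nonzero exactly when $p\le p'$ and $q'\le q$. The resulting matrix is triangular in a suitable order and has a nonzero diagonal. Its determinant is thus a rational function of $A^\circ$ that is not identically zero. So $\Phi$ has rank $m^2$ for almost every $A^\circ$.

On the other hand, travelling from distance $r$ into $M'$ raises the offset by more than $\sigma$. The messages sent out of $M'$ at offsets $0,\dots,\sigma$ therefore form a vector $W(\zeta)$ that does not depend on $\theta$ or $\varepsilon$. The estimate has the form $F(\theta,\varepsilon,W(\zeta))$ with $F$ smooth. The chain rule and (G1) give
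$$\operatorname{rank}\Phi\le\dim W\le2m\beta\Delta(\sigma+1)(\Delta+1)^{\sigma+1}<m^2,$$
a contradiction. ∎

*Proof of Theorem 2.* Take $k$ from Lemma 4, and let $\ell_0$ be the bound (8). Graphs of tree-width at least $k$ are covered by that lemma.

Otherwise $\mathcal G$ has a chordal supergraph whose cliques have at most $k$ nodes. Take an edge-minimal one. By a theorem of Parra and Scheffler [15], every edge-minimal chordal supergraph arises by turning some minimal separators of $\mathcal G$ into cliques. Its maximal cliques are the bags of a tree-decomposition of $\mathcal G$. Two nodes of a bag are therefore adjacent in $\mathcal G$, or lie in a minimal separator of size at most $k$.

If all $g_{ij}\neq0$ and the algorithm exists, Lemma 3 now shows that the tree-length is at most $\ell_0$. ∎

**Remark 2.** For graphs of bounded tree-width, this proof varies only $b$. Within such classes, Corollary 1 therefore holds for $s=0$ and $s=1$ as well.

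### C. The Logarithmic Lag

*Proof of Theorem 3.* Put $m=\beta+1$.

*The graph.* Let $\mathcal G_0$ be a single node, which is its own top. To build $\mathcal G_h$, take a top node $o$ and two rails $o,u_1,\dots,u_m$ and $o,v_1,\dots,v_m$. Join $u_p$ to $v_p$ through a new node $e_p$. We call this part the *ladder*. Join each of the $2m$ nodes $u_p,v_p$ by a bridge to the top of its own copy of $\mathcal G_{h-1}$.

The degree is at most 4, and the number of nodes grows by a factor of at most $5m+1$ per level. The bridges and the bags $\{o,u_1,v_1\}$ and $\{u_p,e_p,v_p,u_{p+1},v_{p+1}\}$, with nonexistent nodes omitted, show that the tree-length is at most 3.

*The matrix.* The variables $z$ are the diagonal entries at the copies of $\mathcal G_0$, with nominal value 5. Let $y(z)=(A^{-1})_{oo}$, and let $y_c(z_c)$ be the same quantity for a copy $c$ of $\mathcal G_{h-1}$ on its own. Give each bridge the entries $-1$. Eliminating copy $c$ then subtracts $y_c$ from the diagonal entry of its rail node. Choose the ladder's diagonal so that, at the nominal point, it equals 5 after these eliminations.

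Place entries $-1$ on the arcs $v_p\to v_{p+1}$, $v_p\to e_p\to u_p$, $u_{p+1}\to u_p$ and $u_1\to o$. Place a small entry $-\eta$ on $o\to v_1$. The whole matrix is strictly diagonally dominant.

Let $\tilde g$ be the inverse of the reduced ladder matrix. The mixed second derivative of $y$ in the values $y_c$ attached at $u_p$ and $v_q$ is
$$\tilde g_{ou_p}\tilde g_{u_pv_q}\tilde g_{v_qo}+\tilde g_{ov_q}\tilde g_{v_qu_p}\tilde g_{u_po}.\tag{11}$$
At the nominal point the second term is $O(\eta^2)$. Summing over paths shows that the first term is, up to positive row and column factors,
$$\eta\sum_{r=\max(p,q)}^m5^{-2r}+O(\eta^2).$$
The matrix of these sums is a product of two nonsingular triangular matrices. So the $m\times m$ matrix (11) is nonsingular for small $\eta>0$.

Fix such an $\eta$. Recursively choose neighbourhoods $\Omega_h\subseteq\Omega_{h-1}^{2m}$ of the nominal $z$ on which diagonal dominance holds and (11) stays nonsingular.

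*The claim.* Use the runs and offsets of Section V-B, with a fixed right-hand side. Let $H(z)$ list everything that $o$ reads and receives at offsets up to $h-1$. We claim that there is no nonempty open $\Omega\subseteq\Omega_h$, and no algorithm of bandwidth $\beta$ smooth near the runs with $z\in\Omega$, for which $y$ is a smooth function of $H$ on $\Omega$.

The claim implies the theorem. Indeed, take $b_o$ small and nonzero and all other $b_j=0$. A lag $\sigma\le h-1$ would make $y=\hat x_o(T+\sigma)/b_o$ such a function near the nominal point.

*The induction.* For $h=0$, $H$ is constant and $y=1/z$ is not. Let $h\ge1$, and suppose the claim fails on $\Omega$. For each copy $c$, let $H_c$ list what its top reads, and receives from within the copy, at offsets up to $h-2$.

Choose $z^0\in\Omega$ near which the Jacobians of $H_c$ and of $(H_c,y_c)$ in $z_c$ have constant rank, for every $c$. Such points are dense, because rank is lower semicontinuous.

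With the other variables frozen, the top of $c$ can simulate the rest of the network. By the induction hypothesis, $y_c$ is therefore not locally a smooth function of $H_c$. By the constant rank theorem, the two ranks differ, and there is a smooth curve through $z_c^0$ on which $H_c$ is constant and $y_c$ has nonzero derivative. Use $y_c$ as the parameter of this curve.

If only copy $c$ moves along its curve, the messages it sends to the ladder at offsets up to $h-2$ do not change. Now move all copies along their curves at once. Induction on time shows two things:

- Up to offset $h-2$, the ladder behaves as it does at $z^0$.
- Up to offset $h-1$, each copy behaves as if it alone had moved. This is because a message into a copy raises the offset by 2.

Thus $y_c$ first affects the ladder at offset $h-1$. From there it can affect $H$ only by steps towards $o$, and hence only along its own rail. So $y$ is a smooth function of just two messages, those sent to $o$ by $u_1$ and by $v_1$ at offset $h-1$. Each has at most $\beta$ entries and depends only on the parameters of its own rail. The matrix (11) then has rank at most $\beta<m$, a contradiction. ∎

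## VI. Examples

### A. Example 1: Strips and Meshes

A grid with a fixed number of rows has bounded tree-length, since consecutive pairs of columns can serve as bags. It may contain arbitrarily many loops. Nevertheless, Theorem 1(a) tracks a varying right-hand side on it with no lag.

Square meshes have unbounded tree-width. By Lemma 4, no fixed bandwidth and lag allow smooth algorithms to track two rows on all of them.

### B. Example 2: Rings

Consider a ring with nodes $0,\dots,n-1$, where $n$ is even, and suppose all $g_{ij}\ne0$. In Lemma 2 take $X=\{0,\dots,n/2-1\}$, the sources $j_r=r(\sigma+1)$ that lie in $X$, and the targets $i_r=j_r+n/2$. Since $d(i_r,j_{r'})=n/2-|j_r-j_{r'}|$, condition (7) holds with $\phi_r=n/2$ and $\psi_r=0$. Every smooth algorithm therefore satisfies
$$n\le4\beta(\sigma+1)^2,\tag{12}$$
even if only $b$ varies.

For $n=h^2$, a smooth light algorithm tracks all rows with lag $O(h)$, which matches (12).

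Divide the ring into consecutive segments $0,\dots,h-1$ of $h$ nodes each. The *summary* of a stretch of nodes expresses its two end unknowns as affine functions of the two unknowns just outside it. A summary has six entries. Summaries of adjacent stretches merge by a constant amount of elimination, which is valid because principal submatrices are nonsingular.

Once every $h$ iterations, each segment recomputes its summary in one sweep. At iterations congruent to $r$ modulo $h$, the first node of segment $r$ sends its latest summary once around the ring in each direction. Summaries from different segments cross a directed link at different residues modulo $h$. Each directed link therefore carries one summary per iteration.

The first node of each segment receives the other summaries in order of their index, and keeps the copy that took the shorter route. It merges them as they arrive, holding at most two stretches at a time. At the end of the period it has the summary of everything outside its own segment. A forward and a backward sweep then solve that segment.

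Each sweep takes $O(h)$ iterations, so only boundedly many are in progress in a segment at once. Every row of $j$ used in $\hat x_i(t)$ has age at most $d(i,j)+O(h)$, as required.

## VII. Conclusion

The immediate response of the solver in [1] extends, up to a constant lag, to graphs whose metric is close to that of a tree. For smooth algorithms on graphs of bounded degree, with a fixed number $s\ge2$ of non-nominal rows, it extends no further. Small tree-width, which makes centralised elimination cheap, is not enough: a single long loop already forces a lag of order $\sqrt n$.

Three questions remain open. First, when only $b$ varies, we have proved that bounded tree-length is necessary only within classes of bounded tree-width. Second, our lower bounds do not cover algorithms that branch at the nominal run, for example by transmitting the label of a changed row. Third, our resource bounds in Theorem 1 grow rapidly with $\ell$, and we have not determined their true dependence on it.

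## Appendix: A Rooted Grid Lemma

A *model* of a grid in a graph consists of disjoint connected node sets, called cells, indexed by the grid, with an edge between the cells of any two adjacent grid positions. A row or column means the union of its cells. A *separation* is a pair $(X,Y)$ of node sets covering the graph with no edge between $X\setminus Y$ and $Y\setminus X$. Its order is $|X\cap Y|$. We use two known results.

- **Grid theorem** [16]. For every $N$, each graph of sufficiently large tree-width contains a model of the $N\times N$ grid.
- **Rooted grid theorem** [17, statement 2.1, with $g=k$ and the whole grid]. Let $S$ be a set of $k\ge1$ nodes in a graph containing a model of the $N'\times N'$ grid, where $N'>3k^2$. Suppose no separation $(X,Y)$ of order less than $k$ has $S\subseteq X$ and a row inside $Y$. Then the first-column cells of some $k\times k$ subgrid can be enlarged, so that the cells still form a model and each first-column cell contains a node of $S$.

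**Lemma 5.** Given $\Delta,\sigma,m$, every connected graph of degree at most $\Delta$ and sufficiently large tree-width contains, for any node $o$, the objects used in the proof of Lemma 4, with properties (G1) and (G2).

*Proof.* Take a model of the $N\times N$ grid, with $N$ large in terms of $\Delta,\sigma,m$. For $|S|<N$, the rows and columns that avoid $S$ lie in one component $M(S)$ of $\mathcal G-S$. Any connected set that avoids $S$ and meets more than $|S|$ rows lies in $M(S)$.

Let $B_r$ be the ball of radius $r$ about $o$. Say that $S$ *shields* $B_r$ if $|S|<N$ and $B_r\cap M(S)=\emptyset$.

*Choice of the radius.* If $S$ shields $B_r$, then the closed neighbourhood $S^+$ of $S$ shields $B_{r+1}$, provided $|S^+|<N$. Indeed, $M(S^+)$ and all its neighbours lie in $M(S)$.

The set $\{o\}$ shields $B_0$, and no set shields the whole graph. Let $r\ge1$ be the least radius for which $B_r$ has no shield of size less than $2m$. Let $S$ be a smallest shield of $B_r$, and put $k=|S|$ and $M=M(S)$. Then $2m\le k\le2m(\Delta+1)$.

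Let $S'$ be the set of nodes within distance $\sigma$ of $S$, and put $M'=M(S')\subseteq M$. The set $S'$ shields $B_{r+\sigma}$ and has at most $2m(\Delta+1)^{\sigma+1}$ nodes. Every edge leaving $M'$ ends in $S'$. This gives (G1).

*Rooting the grid.* For large $N$, more than $3k^2$ consecutive rows avoid $S'$. So $M'$ contains a square subgrid of side $N'>3k^2$. We apply the rooted grid theorem to it in the graph induced on $M\cup S$.

To check the hypothesis, suppose that $(X,Y)$ is a separation of the excluded kind, and put $S_0=X\cap Y$. Some column of the subgrid avoids $S_0$. It meets the row inside $Y$, so it lies in $Y\setminus X$. Now $Y\setminus X\subseteq M$, and all its neighbours in $\mathcal G$ lie in $Y$. Hence $M(S_0)\subseteq Y\setminus X\subseteq M$, and $S_0$ is a smaller shield than $S$. This is impossible, so the theorem applies.

Next, $\mathcal G-M$ contains $k$ disjoint paths from $B_r$ to $S$. Otherwise Menger's theorem would give fewer than $k$ nodes outside $M$ that separate $B_r$ from $M$, and these would form a smaller shield.

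Shorten the paths so that only their first nodes lie in $B_r$. Each path contains exactly one node of $S$. Each first node is at distance exactly $r$ from $o$. For a one-node path, this holds because every node of $S$ has a neighbour in $M$, by minimality.

Attach these paths to the rooted cells. We obtain a model of the $k\times k$ grid in which cell $(p,1)$ contains exactly one node $z_p$ of $B_r$, and all cells outside the first column lie in $M'$.

*The arcs.* For $1\le p,q\le m$, put $v_p=z_p$ and $u_q=z_{m+q}$, and choose $y_{pq}$ in cell $(p,q+1)$. Use the following arcs:

- both directions of every edge inside a cell;
- for each $p\le m$, arcs along row $p$ from column 1 to column $m+1$;
- for each $q\le m$, arcs down column $q+1$ from row 1 to row $m+q$, and then back along that row to column 1;
- an arc from each node of $B_r\setminus\{o\}$ to a neighbour closer to $o$.

In the first $m$ rows, movement between cells is only rightwards and downwards. Below those rows, the routes for different $q$ use disjoint cells. No arc leads from $B_{r-1}$ into a cell. These facts give (G2). ∎
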